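# The Price of Misspecification in Importance Weighted Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The A-Crab algorithm of Zhu, Rashidinejad and Jiao (2023) competes with any policy whose importance weight is realizable, up to a term $C\epsilon$ that does not shrink with the sample size $N$. Here $C$ is the $\ell_2$ concentrability and $\epsilon$ is the Bellman error of the value class. We determine how much of this term can be removed.

(1) With independent transitions, it cannot be improved beyond constants. Every learner loses $\Omega(\min\{1,C\epsilon\})$ at every sample size, even if the Bellman error is small under every reachable distribution. The same factor $C$ is unavoidable for robust policy improvement.

(2) With complete trajectories of length $H$, the term remains optimal until $N\approx\epsilon^{-2H}$.

(3) If the policy class is also a product over time steps, the minimax error has four phases, decaying as $N^{-1/2}$, $N^{-1/(2H)}$, $N^{-1/(4H-2)}$ and $N^{-1/(2H)}$.

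One algorithm, which does not know $\epsilon$, matches both trajectory lower bounds up to logarithmic factors and a polynomial in $H$.

## 1 Introduction

Offline reinforcement learning (RL) with function approximation has two sources of error: the dataset is finite, and the function class is inexact. On large datasets the second dominates.

Zhu et al. (2023) give a guarantee under partial coverage that needs no Bellman completeness. It uses a class $\mathcal F$ that approximately contains the $Q$-function of each candidate policy, and a class $\mathcal W$ that contains the importance weight of one comparator $\pi^\star$. Their Theorem 1 states that, with high probability,
$$J(\pi^\star)-J(\hat\pi)\le O(\epsilon_{\rm stat}+C\epsilon)+\epsilon_{\rm opt}.\tag{1}$$
Here $\epsilon_{\rm stat}$ decays as $N^{-1/2}$ and $\epsilon_{\rm opt}$ is an optimization error. In their notation, $C=C^\star_{\ell_2}$ and $\epsilon=\sqrt{\epsilon_{\mathcal F}}$.

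A coverage factor usually pays for moving an error from the data distribution to a target distribution. In (1), however, $\epsilon$ is already measured under the occupancy of every candidate policy. The factor $C$ enters only because $\mathcal W$ may contain *spurious* weights, which are not the true ratio of any candidate. One could hope to detect such weights, especially from complete trajectories. This leads to the following question.

> *Must misspecification be multiplied by the coverage coefficient, and how much data does it take to avoid this?*

Table 1 gives the answer. Earlier work is discussed in Appendix A.

**Table 1.** Minimax suboptimality, capped at 1. The trajectory rows omit logarithmic factors and polynomials in $H$.

| Data | Policy class | Sample size | Suboptimality |
|---|---|---|---|
| Transitions | arbitrary | $N\to\infty$ | $C\epsilon$ |
| Trajectories | arbitrary | any | $C\min\{\epsilon+N^{-1/2},\,N^{-1/(2H)}\}$ |
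| Trajectories | product | $N\le\epsilon^{-2}$ | $CN^{-1/2}$ |
| | | $\epsilon^{-2}\le N\le C^{2H}\epsilon^{-2}$ | $C\epsilon\,(N\epsilon^2)^{-1/(2H)}$ |
| | | $C^{2H}\epsilon^{-2}\le N\le C^{2H}\epsilon^{-4H}$ | $\epsilon\,\big(C^{2H}/(N\epsilon^2)\big)^{1/(4H-2)}$ |
| | | $N\ge C^{2H}\epsilon^{-4H}$ | $CN^{-1/(2H)}$ |

### 1.1 Contributions

**1. Optimality of the misspecification term.** In the setting of Zhu et al., one spurious weight forces an error of order $C\epsilon$ on every learner (Theorem 1).

**2. A limit on robust policy improvement.** Suppose a learner secures a fraction $\kappa$ of the available improvement when $\epsilon=0$. Then under misspecification it can fall below the behavior policy by order $\kappa C\epsilon$ (Theorem 2).

**3. Lower bounds for trajectories.** Trajectories can expose a spurious weight, but only at the rates in Table 1 (Theorem 3). Even for product classes, removing the factor $C$ takes about $C^{2H}/\epsilon^2$ of them.

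**4. A matching adaptive algorithm.** We attain all the trajectory rates by clipping per-step ratios and replacing the clipped mass with the marginalized weight (Theorem 4). In the two middle phases, this improves polynomially on both (1) and clipped importance sampling.

## 2 Background

**Notation.** We write $\|g\|_{2,\nu}^2=\mathbb E_\nu[g^2]$ and $c_{t:h}=c_t\cdots c_h$, with empty products equal to 1. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Throughout, $\epsilon\in(0,1]$.

### 2.1 Markov decision processes and offline data

State and action sets are finite, and the available actions may depend on the state. Rewards lie in $[0,1]$. A Markov behavior policy $\mu$ collects the data in one of two models.

**Transition model.** This is the model of Zhu et al. The discount is $\gamma$, the normalized occupancy of $\pi$ is $d^\pi$, and $J(\pi)=\mathbb E_{d^\pi}[r]$. The data are $N$ independent tuples $(s,a,r,s')$ with $(s,a)\sim d^\mu$.

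**Trajectory model.** The states form $H\ge2$ layers and there is no discounting. The law of $(s_h,a_h)$ under $\pi$ is $d^\pi_h$, and $J(\pi)=\mathbb E_\pi\sum_h r_h$. The data are $N$ independent trajectories of $\mu$.

### 2.2 Function approximation and coverage

The learner has three finite classes: policies $\Pi\ni\mu$, nonnegative weights $\mathcal W$, and value functions $\mathcal F$. The range of $\mathcal F$ is $[0,1/(1-\gamma)]$ in the transition model and $[0,H]$ in the trajectory model. Put $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and
$$(\mathcal T^\pi f)(s,a)=\mathbb E[r+\gamma f(s',\pi)\mid s,a].$$
In the trajectory model, $\gamma=1$ and $f$ vanishes after layer $H$.

We use the three assumptions of Zhu et al. In the trajectory model they are imposed on each layer.

**Assumption 1.** Each $\pi\in\Pi$ has an $f_\pi\in\mathcal F$ with $\|f_\pi-\mathcal T^\pi f_\pi\|_{2,d^{\pi'}}\le\epsilon$ for all $\pi'\in\Pi$.

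**Assumption 2.** Each $w\in\mathcal W$ has $\|w\|_{2,d^\mu}\le C$.

**Assumption 3.** The comparator $\pi^\star\in\Pi$ has $d^{\pi^\star}=w^\star d^\mu$ for some $w^\star\in\mathcal W$.

Assumptions 2 and 3 imply $C\ge1$. We call $\Pi$ a *product class* if $\Pi=\Pi_1\times\dots\times\Pi_H$, so that the rule for each layer can be chosen separately.

The learner knows the classes, $C$ and $\mu$. It may return any policy, including a history-dependent one or one outside $\Pi$.

## 3 Importance Weighting by Clipping and Restarting

This section concerns the trajectory model.

### 3.1 From marginalized weights to restarts

Products of per-step ratios are correct but have large variance. A marginalized weight has small variance but may be spurious. We use the marginalized weight only at steps where the per-step ratio is large.

Fix $\pi\in\Pi$, $w\in\mathcal W$ and a threshold $x\ge1$. Along a trajectory, let $\rho_h=\pi(a_h|s_h)/\mu(a_h|s_h)$ and $w_h=w(s_h,a_h)$. Define
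$$c_1=\min\{\rho_1,w_1\},\qquad c_h=\min\{\rho_h,x\},\quad e_h=(1-x/\rho_h)_+\quad(h\ge2),$$
with $e_h=0$ if $\rho_h=0$. Set $U_1=c_1$ and $U_h=c_hU_{h-1}+e_hw_h$. Equivalently,
$$U_h=c_{1:h}+\sum_{t=2}^h e_tw_t\,c_{t+1:h}.\tag{2}$$
We call the summands *restart terms*. For $f\in\mathcal F$, define the doubly robust statistic
$$Z_x(\pi,w,f)=f(s_1,\pi)+\sum_{h=1}^HU_h\big(r_h+f(s_{h+1},\pi)-f(s_h,a_h)\big).$$
Its bias and its sampling error are governed, respectively, by
$$u_x=\frac C{\sqrt x},\qquad v_x=\frac{Cx^{(H-1)/2}}{\sqrt N}.$$

### 3.2 Main algorithm

For $\delta\in(0,1/2]$, let
$$\mathcal X=\{2^{j/H}:j=0,\dots,\lceil2\log_2N\rceil\},\qquad L=\log\frac{2|\mathcal X||\mathcal F||\Pi||\mathcal W|}\delta,\qquad \eta_x=9\sqrt L\,v_x.$$
Write $\widehat{\mathbb E}$ for the median of the means of $\lceil8L\rceil$ equal blocks of trajectories, discarding any remainder.

> **Algorithm 1 (Clip-and-Restart).**
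> 1. Keep the pairs $(\pi,w)$ with $\widehat{\mathbb E}[c_{1:H}]\ge1-Hu_x-\eta_x$ for every $x\in\mathcal X$.
> 2. Give each kept pair the score $\min_{x\in\mathcal X,\,f\in\mathcal F}\{\widehat{\mathbb E}[Z_x(\pi,w,f)]+3H^3\eta_x\}$.
> 3. Return the policy of a pair with the highest score.
>
> If $N<\lceil 8L\rceil$ or no pair is kept, return $\mu$.

## 4 Theoretical Analysis

In each lower bound, the instances share their states, actions, behavior policy and classes. They satisfy Assumptions 1–3 with an optimal comparator. The number of states grows polynomially with $N$.

### 4.1 The error floor for transitions

**Theorem 1.** Let $\gamma\in[1/2,1)$, $C\ge4$ and $N\ge1$. There is a family of instances with $|\mathcal F|=|\mathcal W|=|\Pi|=3$ such that every learner, on some instance, has
$$J(\pi^\star)-J(\hat\pi)\ge\tfrac1{128}\min\{1,C\epsilon\}$$
with probability at least $1/5$. In this family, Assumption 1 holds even with $\Pi$ replaced by all policies, and every policy has $\|d^\pi/d^\mu\|_\infty\le C^2$.

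**One spurious weight suffices.** If every $w\in\mathcal W$ were the true ratio of a policy in $\Pi$, we would have $|\mathbb E_{d^\mu}[w(f_\pi-\mathcal T^\pi f_\pi)]|\le\epsilon$. The proof of (1) would then give $\epsilon$ in place of $C\epsilon$. In Theorem 1, two of the three weights are true.

### 4.2 The cost of robust policy improvement

Theorem 2 of Zhu et al. bounds $J(\mu)-J(\hat\pi)$ by order $(\beta+1)(\epsilon_{\rm stat}+C\epsilon)+\epsilon_{\rm opt}$, where $\beta$ is their regularization parameter. The factor $C$ appears although $\mu$ itself has concentrability 1.

**Theorem 2.** Let $\gamma,C,N$ be as in Theorem 1 and let $\kappa\in(0,1]$. There is a family with classes of size three for which the following holds. Suppose a learner satisfies
$$\mathbb E[J(\hat\pi)]-J(\mu)\ge\kappa\,\big(J(\pi^\star)-J(\mu)\big)$$
on every exactly realizable instance of the family. Then on another instance,
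$$J(\mu)-\mathbb E[J(\hat\pi)]\ge\tfrac{\kappa}{64}\min\{1,C\epsilon\}.$$

This trade-off is tight up to constants. Follow the output of A-Crab with probability $\kappa$ and follow $\mu$ otherwise. By (1), this attains the trade-off up to the statistical and optimization errors.

### 4.3 The minimax rate for trajectories

Define $b(u)=\min\{u,\ \epsilon\max\{u,\sqrt u\}\}$ and
$$R_0=\min\big\{1,\ C(\epsilon+N^{-1/2}),\ CN^{-1/(2H)}\big\},\qquad R_1=\min\Big\{1,\ \min_{x\ge1}\max\{b(u_x),v_x\}\Big\}.$$

**Theorem 3 (Lower bounds).** Let $H\ge2$, $C\ge2$ and $N\ge1$. In each case below there is a family such that every learner, on some instance, incurs the stated loss with probability at least $1/5$.

(a) With classes of constant size, $J(\pi^\star)-J(\hat\pi)\gtrsim R_0/\sqrt H$.

(b) With a product class $\Pi$ and $\log(|\mathcal F||\mathcal W||\Pi|)\lesssim H$, we have $J(\pi^\star)-J(\hat\pi)\gtrsim R_1/\sqrt H$. Here Assumption 1 holds for every $\pi'$, including policies outside $\Pi$.

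**Theorem 4 (Upper bounds).** Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies
$$J(\pi^\star)-J(\hat\pi)\lesssim H^3\sqrt L\,R_0.$$
If $\Pi$ is a product class, the same bound holds with $R_1$ in place of $R_0$.

**The four phases.** If $N\le\epsilon^{-2}$, the best threshold in $R_1$ is $x=1$. Otherwise it solves $b(u_x)=v_x$, that is, $b(u)=C^Hu^{1-H}/\sqrt N$. The function $b$ equals $\epsilon u$ on $[1,\infty)$, equals $\epsilon\sqrt u$ on $[\epsilon^2,1]$, and equals $u$ on $[0,\epsilon^2]$. Solving on these intervals gives the last three rows of Table 1.

**A geometric mean of the two errors.** The second phase can be written as
$$C\,\epsilon^{1-1/H}\,\big(N^{-1/2}\big)^{1/H}.$$
Bound (1) adds the approximation and estimation errors. With trajectories and a product class, the optimal bound is their weighted geometric mean.

## 5 Proof Sketch

**Lower bounds.** The learner must choose between two branches that look alike. Each branch has a main entrance, which the behavior policy rarely takes, and side entrances. In the bad branch, states reached through the main entrance secretly pay $\Delta$ less.

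A critic can fit the main states and err only on the side states. When $C$ is large, no policy reaches the side states often, so this error is small under every occupancy. The side states still supply much of the data on the branch, because the main entrance is also rare under $\mu$.

A trajectory shows which entrance was used. We therefore make the branch a chain in which $\mu$ continues with probability $1/x$ at each step. This makes informative trajectories rarer by a factor $x^{H-1}$. To preserve coverage, the side entrances must become $x$ times more likely, which raises the misspecification by $\sqrt x$. These two effects produce $v_x$ and $u_x$.

**Upper bound.** For $(\pi^\star,w^\star)$, the statistic $Z_x$ is unbiased for every $x$ and $f$. For other pairs, a restart at step $t$ requires $\rho_t>x$. The policy that switches from $\mu$ to $\pi$ at step $t$ takes such actions at least $x$ times as often as $\mu$ does. A product class contains this policy, so each restart contributes bias at most $C\epsilon/\sqrt x$.

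## 6 Discussion

The misspecification term of A-Crab is optimal for transition data. Trajectories reduce it, but only at a power of $N$ that is inversely proportional to the horizon.

Three questions remain. Our trajectory bounds do not determine the polynomial factor in $H$. Algorithm 1 uses the behavior probabilities, which A-Crab does not need. It also enumerates the classes, and we do not know whether an oracle-efficient method attains $R_1$.

## Appendix A: Related Work

### A.1 Misspecification

Xie et al. (2021) and Cheng et al. (2022) also use Assumption 1, and their bounds also multiply it by a coverage factor. The closest work on this amplification is Amortila et al. (2024). They show that it can be avoided under *uniform* misspecification, and they note an obstruction for proper regression learners under $L_2$ misspecification. Our lower bounds apply to all policy learners, even when the optimal policy's weight is realizable.

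Amortila et al. (2023) determine approximation factors for linear value estimation. Lee et al. (2026) prove an agnostic lower bound in a reward-learning model. We know of no earlier result giving the trajectory rates in Table 1.

### A.2 Lower bounds and trajectory data

Hiding a random subset of a large state space is the technique of Foster et al. (2022). Jia et al. (2024) explain it through state aggregation and extend it to policy evaluation from trajectories. Xi and Xie (2026) hide states to obtain sharp horizon dependence. These hardness results concern exactly realizable values. Under Assumptions 2–3, exact realizability makes the problem easy, so our instances must derive their hardness from $\epsilon$. On the positive side, Tkachuk et al. (2024) show that trajectories suffice under linear $Q^\pi$-realizability and concentrability.

### A.3 Ingredients of the algorithm

The doubly robust form follows Jiang and Li (2016), and the max–min selection follows Jiang and Huang (2020). Clipped products appear in Munos et al. (2016). The split of a ratio into a clipped part and a remainder appears in Wang et al. (2017). Yuan et al. (2021) and Tang et al. (2022) combine per-step and marginalized ratios in other ways. Minimizing over thresholds is a version of Lepski's method, which Su et al. (2020) applied to policy evaluation.

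## Appendix B: Hiding Labels

We describe each hard instance through a small MDP called a *world*. Some of its states are pairs $(X,y)$, where $X$ is a *cell* and $y\in\{0,1\}$ is a *label*. A function or policy is *blind* if it ignores labels. The *visible data* are the data with labels erased, and $V_\theta$ denotes their law in world $\theta$. All our classes and behavior policies are blind.

For a bijection $\sigma:\{0,1\}\times[n]\to[2n]$, define an MDP $M_{\theta,\sigma}$ as follows. Each cell $X$ becomes the set $\{X\}\times[2n]$. Whenever world $\theta$ would enter $(X,y)$, the MDP enters $(X,\sigma(y,j))$ for a fresh uniform $j\in[n]$. That state behaves as $(X,y)$.

Blind functions are defined on $M_{\theta,\sigma}$ without reference to $\sigma$. Their values, Bellman errors, norms and weight identities carry over from the world. Let $P_\theta$ be the law of the data from $M_{\theta,\sigma}$ with $\sigma$ uniformly random.

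**Lemma 1.** Suppose the data contain at most $k$ visits to cells.

(a) $\mathrm{TV}(P_\theta,P_{\theta'})\le\mathrm{TV}(V_\theta,V_{\theta'})+k^2/n$.

(b) Fix an unlabeled initial state whose actions include 0 and 1. Suppose $\mathrm{TV}(V_0,V_1)\le1/2$ and $n\ge10k^2$. Then for every learner there are $\theta\in\{0,1\}$ and $\sigma$ with the following property. With probability at least $1/5$ under $M_{\theta,\sigma}$, the returned policy gives action $\theta$ probability at most $1/2$ at that state.

*Proof.* Draw the indices $j_1,\dots,j_k$ in advance. They are distinct with probability at least $1-k^2/n$, independently of the world and its labeled data. On that event, the names $\sigma(y_l,j_l)$ form a uniform sequence of distinct elements, whatever the labels are. The dataset is then the same randomized function of the visible data in every world. This proves (a).

Let $A_\theta$ be the event that action $\theta$ receives probability above $1/2$. The events $A_0$ and $A_1$ are disjoint, so
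$$P_0(A_0)+P_1(A_1)\le1+\mathrm{TV}(P_0,P_1)\le8/5.$$
One of the two terms is at most $4/5$. It is an average over $\sigma$, so some $\sigma$ satisfies (b). ∎

## Appendix C: Proofs of Theorems 1 and 2

**Construction.** Put
$$p=C^{-2},\qquad q=\frac p{1-2p}\le\frac1{14},\qquad\Delta=\tfrac14\min\{1,C\epsilon\}.$$
The initial state $s_0$ pays zero and has actions $0,1,2$. The behavior policy plays them with probabilities $p,p,1-2p$. Action $i\in\{0,1\}$ leads to cell $X^i$. Action 2 leads to each cell with probability $q$, and otherwise to a state $O$.

All states other than $s_0$ have one action and are absorbing, and labels persist. State $O$ pays $1/2-\Delta/4$. Rewards in the cells are Bernoulli, and each cell is of one of two kinds.

- In an *honest* cell, both entrances give label 0 and the mean reward is $1/2$.
- In a *deceptive* cell $X^i$, action $i$ gives label 1, with mean $1/2-\Delta$. Action 2 gives label 0, with mean $1/2+\Delta$.

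In world $\theta\in\{0,1\}$, cell $X^\theta$ is honest and $X^{1-\theta}$ is deceptive. In world $\varnothing$ both are honest. Under $\mu$, each entrance to a cell has probability $p$. The visible reward in either cell is therefore Bernoulli$(1/2)$, and $V_0=V_1=V_\varnothing$.

Let $\pi_i$ play action $i$, and set $\Pi=\{\mu,\pi_0,\pi_1\}$. The comparator is $\pi_\theta$ in world $\theta$ and $\pi_0$ in world $\varnothing$.

**Weights.** Let $w^i$ equal $1/p$ at $(s_0,i)$, equal $1/(2p)$ on $X^i$, and vanish elsewhere. Set $\mathcal W=\{1,w^0,w^1\}$. If $X^i$ is honest, then $d^{\pi_i}=w^id^\mu$. In every world,
$$\|w^i\|_{2,d^\mu}^2=\frac{1-\gamma}p+\frac\gamma{2p}\le C^2.$$
The only decision is at $s_0$, where $\mu$ gives each action probability at least $p$. Hence $d^\pi\le C^2d^\mu$ for every $\pi$.

**Value functions.** No $Q$-function depends on the policy. Let $f_\varnothing$ be the $Q$-function of world $\varnothing$. For $\theta\in\{0,1\}$, let $f_\theta$ be the $Q$-function when the mean reward is $1/2$ throughout $X^\theta$ and $1/2-\Delta$ throughout $X^{1-\theta}$. These three blind functions form $\mathcal F$.

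In world $\theta$, the Bellman error of $f_\theta$ has size $2\Delta$ at $(X^{1-\theta},0)$ and vanishes elsewhere. Every policy gives that state occupancy at most $q\le2p$. The squared error is thus at most $8p\Delta^2\le\epsilon^2$.

**Proof of Theorem 1.** Use worlds 0 and 1. In world $\theta$, actions $\theta$, $1-\theta$ and $2$ have values $\gamma/2$, $\gamma(1/2-\Delta)$ and $\gamma z$, where
$$z=\tfrac12-\tfrac\Delta4+\tfrac32q\Delta\in\big[\tfrac12-\tfrac\Delta4,\ \tfrac12-\tfrac\Delta8\big].$$
Each action other than $\theta$ loses at least $\gamma\Delta/8$. Lemma 1(b), with $k=2N$, gives a loss of at least $\gamma\Delta/16\ge\min\{1,C\epsilon\}/128$. ∎

**Proof of Theorem 2.** Use all three worlds. Let $\lambda$ be the total probability that $\hat\pi$ gives to actions 0 and 1. In world $\varnothing$ these two actions are optimal and action 2 is strictly worse. The hypothesis therefore gives
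$$\mathbb E_{P_\varnothing}[\lambda-2p]\ge\kappa(1-2p).$$
For a fixed $\hat\pi$, the average of $J(\mu)-J(\hat\pi)$ over worlds 0 and 1 equals
$$\gamma(\lambda-2p)\big(z-\tfrac12+\tfrac\Delta2\big).$$
Its expectation under $P_\varnothing$ is at least
$$\gamma\kappa(1-2p)\Delta/4\ge\tfrac7{256}\,\kappa\min\{1,C\epsilon\}.$$
By Lemma 1(a), using $P_\theta$ in world $\theta$ changes this by at most $8N^2/n$. Taking $n$ large and selecting the worst $(\theta,\sigma)$ finishes the proof. ∎

## Appendix D: Proof of Theorem 3

### D.1 Construction

Fix $x\ge1$ and $\Delta\in(0,1/4]$. Write $u=u_x$ and $v=v_x$, and put
$$\alpha=\min\Big\{\frac12,\frac u{4\sqrt H}\Big\},\qquad p=\frac{2\alpha}{C^2},\qquad q=\frac{8\alpha^2}{u^2},\qquad g=\alpha\Delta.$$
Then $p\le1/4$ and $2Hq\le1$. Each layer $h\ge2$ has two cells $X_h^0,X_h^1$ and a null state. Null states lead to null states, as does every action named *quit*. Rewards are zero unless stated otherwise.

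- **Root.** This is the initial state with probability $\alpha$. Action $i\in\{0,1\}$ leads to $X_2^i$. In world $\theta$, the label is 0 if $i=\theta$ and 1 otherwise. The behavior policy plays each $i$ with probability $p$ and otherwise quits.
- **Lobby.** This is the initial state with probability $1-\alpha$. Quitting pays 1. The other action leads to $(X_h^i,0)$ with probability $q$, for each $i$ and each $2\le h\le H$. It does so through a corridor of unlabeled one-action states when $h>2$. The remaining probability goes to the null state. The behavior policy is uniform on the two actions.
- **Cells.** The actions are *go* and *quit*, and the behavior policy goes with probability $1/x$. For $h<H$, going leads from $(X_h^i,y)$ to $(X_{h+1}^i,y)$. Going at $(X_H^i,y)$ pays a Bernoulli reward with mean $1/2-\Delta y$.

Let $\pi_i$ play $i$ at the root, quit at the lobby, and go in every cell. In world $\theta$, the policy $\pi_\theta$ is optimal. Any policy that gives action $\theta$ probability at most $1/2$ at the root loses at least $g/2$.

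For part (a), take $\Pi=\{\mu,\pi_0,\pi_1\}$. For part (b), take the product class generated by these policies. It has at most $3\cdot2^{H-1}$ members.

### D.2 Verifying the assumptions

**Weights.** Visible occupancies of blind policies are the same in both worlds. Let $w^i$ be the ratio of the visible occupancies of $\pi_i$ and $\mu$, and set $\mathcal W=\{1,w^0,w^1\}$. In world $\theta$, the policy $\pi_\theta$ avoids branch $1-\theta$, and only label 0 is reachable in branch $\theta$. Hence $w^\theta$ is its true weight.

In layer 1, the squared norm of $w^i$ is at most $\alpha/p+2$. In a later layer, $\mu$ gives the null state probability at least $(1-\alpha)/2$, and gives $(X_h^i,\text{go})$ probability at least $q/(4x)$. The squared norm there is at most $2+4\alpha^2x/q$. Both bounds equal $2+C^2/2\le C^2$.

**Value functions.** Consider three surrogate MDPs with the same visible transitions and with blind rewards. In the first, both final cells have mean $1/2$. In each of the other two, one final cell has mean $1/2-\Delta$ instead. Let $\mathcal F$ consist of the $Q$-functions of the policies of $\Pi$ in these surrogates. It is blind, and $|\mathcal F|\le3|\Pi|$.

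The Bellman error of a surrogate's $Q$-function is the difference between the true and surrogate mean rewards. In world $\theta$, this gives two ways to satisfy Assumption 1.

*Use the surrogate that lowers branch $1-\theta$.* The only reachable error has size $\Delta$ and lies at $((X_H^{1-\theta},0),\text{go})$. Every policy reaches this pair with probability at most $Hq$. Thus Assumption 1 holds for all $\pi'$ if
$$g\le\epsilon u/\sqrt{8H}.\tag{3}$$
The policies $\pi_0$ and $\pi_1$ never reach this pair, and $\mu$ reaches it with probability at most $Hq/x$. For the class in part (a), it therefore suffices that
$$g\le C\epsilon/\sqrt{8H}.\tag{4}$$

*Use the surrogate that lowers neither branch.* The only reachable error lies at $((X_H^{1-\theta},1),\text{go})$. Every policy reaches this pair with probability at most $\alpha$. Thus Assumption 1 holds for all $\pi'$ if
$$g\le\epsilon\sqrt\alpha.\tag{5}$$

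### D.3 Indistinguishability

The visible laws differ only in the final reward of trajectories that start at the root, enter a branch and always go. Such trajectories have probability $2\alpha p\,x^{1-H}$. In either direction, the KL divergence between the two reward laws is at most $\Delta^2/(3/16)\le6\Delta^2$. Hence
$$\mathrm{KL}(V_0\|V_1)\le12N\alpha p\,x^{1-H}\Delta^2=24\,g^2/v^2.$$
Suppose that
$$g\le\min\{\alpha/4,\ v/7\}.\tag{6}$$
Then $\Delta\le1/4$, and Pinsker's inequality gives $\mathrm{TV}(V_0,V_1)\le1/2$. By Lemma 1(b), with $k=NH$, every learner loses $g/2$ with probability at least $1/5$ on some instance.

### D.4 Choosing the parameters

We repeatedly use $\alpha\ge\min\{1,u\}/(4\sqrt H)$.

**The statistical term.** Take $x=1$, and modify world $\theta$ so that every entrance to branch $1-\theta$ gives label 1. The weights are unchanged, and the lowered surrogate has no reachable error. The divergence is now at most
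$$12N(\alpha p+Hq)\Delta^2\le120H\,g^2/v_1^2.$$
It is below $1/2$ for $g=\min\{\alpha/4,\ v_1/(16\sqrt H)\}$. For either policy class, the loss is therefore
$$\gtrsim H^{-1/2}\min\{1,C/\sqrt N\}.\tag{7}$$

**Part (a).** In the unmodified construction take $x=N^{1/H}$, so that $u=v=CN^{-1/(2H)}$. The largest $g$ allowed by (4) and (6) satisfies
$$g\gtrsim H^{-1/2}\min\{1,\ C\epsilon,\ CN^{-1/(2H)}\}.$$
The larger of this bound and (7) is at least a constant times $R_0/\sqrt H$.

**Part (b).** If $N\le\epsilon^{-2}$, then $R_1=\min\{1,C/\sqrt N\}$ and (7) applies. Otherwise, continuity gives an $x\ge1$ with $b(u_x)=v_x$. By monotonicity, $R_1=\min\{1,v_x\}$. Take the largest $g$ that satisfies (6) and at least one of (3) and (5). Then
$$g\gtrsim H^{-1/2}\min\big\{1,\ u,\ v,\ \epsilon\max\{u,\sqrt u\}\big\}=R_1/\sqrt H.\qquad∎$$

## Appendix E: Proof of Theorem 4

Expectations are over one trajectory of $\mu$ unless marked otherwise. For given $(\pi,w,x)$, let $m=1-\mathbb E[c_{1:H}]$. For $f\in\mathcal F$, put $\xi=\mathcal T^\pi f-f$ and $\xi_h=\xi(s_h,a_h)$. Note that $|\xi|\le2H$.

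Telescoping gives $J(\pi)=\mathbb E f(s_1,\pi)+\sum_h\mathbb E_{d_h^\pi}\xi$. Therefore
$$\mathbb E Z_x(\pi,w,f)-J(\pi)=\sum_{h=1}^H\big(\mathbb E[U_h\xi_h]-\mathbb E_{d_h^\pi}\xi\big).\tag{8}$$

### E.1 Key lemmas

Given the history through $s_h$, both $\rho_h$ and $c_h$ have mean at most 1. In particular, $\mathbb P(\rho_t>x)\le1/x$. Since $e_t\le\mathbf 1\{\rho_t>x\}$, Cauchy–Schwarz gives
$$\mathbb E[e_tw_tc_{t+1:h}]\le\mathbb E[e_tw_t]\le u_x.\tag{9}$$

**Lemma 2 (Second moments).** For all $(\pi,w,f,x)$,
$$\|c_{1:H}\|_2\le Cx^{(H-1)/2},\qquad\|Z_x\|_2\le3H^3Cx^{(H-1)/2}.$$

*Proof.* For $h\ge2$ we have $c_h^2\le x\rho_h$, so the conditional mean of $c_h^2$ is at most $x$. Also $c_1\le w_1$ and $\|w_t\|_2\le C$. Each of the at most $H$ terms in (2) thus has norm at most $Cx^{(H-1)/2}$. In $Z_x$, the first term is at most $H$, and each factor multiplying a $U_h$ has absolute value at most $2H$. The triangle inequality finishes the proof. ∎

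**Lemma 3 (The comparator).** For $(\pi^\star,w^\star)$ and all $f$ and $x$, we have $\mathbb E Z_x=J(\pi^\star)$ and $m\le Hu_x$.

*Proof.* We show by induction that $\mathbb E[U_h\psi(s_h,a_h)]=\mathbb E_{d_h^{\pi^\star}}\psi$ for every function $\psi$. For $h=1$ this holds because $w_1=\rho_1$ almost surely. For $h\ge2$, the Markov property and the induction hypothesis give
$$\mathbb E[U_{h-1}c_h\psi]=\sum_{s,a}d_h^{\pi^\star}(s)\min\{\pi^\star(a|s),x\mu(a|s)\}\,\psi(s,a).$$
Assumption 3 gives
$$\mathbb E[e_hw_h\psi]=\sum_{s,a}d_h^{\pi^\star}(s)\big(\pi^\star(a|s)-x\mu(a|s)\big)_+\psi(s,a).$$
Adding the two identities completes the induction, so (8) vanishes. Taking $\psi=1$ gives $\mathbb E U_H=1$. Equations (2) and (9) then give $m\le Hu_x$. ∎

**Lemma 4 (Arbitrary pairs).** For all $(\pi,w,x)$,
$$\big|\mathbb E Z_x(\pi,w,f_\pi)-J(\pi)\big|\le H\min\{\epsilon\sqrt m,\,2Hm\}+H^2\Lambda.$$
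One may always take $\Lambda=2Hu_x$. One may take $\Lambda=C\epsilon$ if $x=1$, and $\Lambda=\epsilon u_x$ if $\Pi$ is a product class.

*Proof.* Substitute (2) into (8). The measure $\psi\mapsto\mathbb E[c_{1:h}\psi(s_h,a_h)]$ is the occupancy of a sub-probability policy that lies below $\pi$. It is therefore dominated by $d_h^\pi$, and the difference has mass $1-\mathbb E c_{1:h}\le m$. The integral of $|\xi|$ against this difference is at most $2Hm$. By Cauchy–Schwarz and Assumption 1, it is also at most $\epsilon\sqrt m$.

There remain at most $H^2$ restart terms, each bounded by $I=\mathbb E[e_tw_tc_{t+1:h}|\xi_h|]$. Inequality (9) gives $I\le2Hu_x$. If $x=1$, then $e_tc_{t+1:h}\le1$, and so $I\le\|w_t\|_2\|\xi_h\|_2\le C\epsilon$.

For a product class, let $\pi'\in\Pi$ follow $\mu$ before layer $t$ and follow $\pi$ from layer $t$ on. Then
$$I^2\le\mathbb E[w_t^2c_{t+1:h}]\;\mathbb E[\mathbf 1\{\rho_t>x\}c_{t+1:h}\xi_h^2]\le\frac{C^2}x\,\mathbb E[\rho_{t:h}\xi_h^2]\le\frac{C^2}x\,\mathbb E_{d_h^{\pi'}}[\xi^2]\le\epsilon^2u_x^2.\qquad∎$$

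### E.2 Completing the proof

The loss is always at most $H$. This proves the theorem when the relevant rate equals 1. It also covers $N<\lceil8L\rceil$, because both rates are at least $N^{-1/2}$. Assume that neither case holds.

We use the following median-of-means bound (Lugosi and Mendelson, 2019, Theorem 2). With $k$ blocks of $\ell$ independent copies of a variable $Y$, the error exceeds $2\sqrt{\operatorname{Var}(Y)/\ell}$ with probability at most $e^{-k/8}$.

Here $k=\lceil8L\rceil$ and $\ell\ge N/(18L)$. Apply Lemma 2 and a union bound. With probability at least $1-\delta$, every estimate of $\mathbb E c_{1:H}$ is accurate to $\eta_x$, and every estimate of $\mathbb E Z_x$ is accurate to $3H^3\eta_x$.

On this event, Lemma 3 shows that $(\pi^\star,w^\star)$ is kept and has score at least $J(\pi^\star)$. The selected pair has a score at least as large. For every $x\in\mathcal X$, Step 1 ensures that it satisfies $m\le\min\{1,Hu_x+2\eta_x\}$. Lemma 4 then gives
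$$J(\pi^\star)-J(\hat\pi)\le H\min\{\epsilon\sqrt m,\,2Hm\}+H^2\Lambda+6H^3\eta_x.\tag{10}$$

Any $x\in[1,N^{2/H}]$ can be rounded up to a point of $\mathcal X$. Rounding does not increase $u_x$, and it multiplies $v_x$ by at most $\sqrt2$.

**Arbitrary classes.** At $x=1$, the right side of (10) is at most a constant times $H^2C\epsilon+H^3C\sqrt{L/N}$. At $x=N^{1/H}$, rounded up, use $\Lambda=2Hu_x$. The right side is then at most a constant times $H^3\sqrt L\,CN^{-1/(2H)}$. Together these give the bound with $R_0$.

**Product classes.** The function $\phi(t)=\min\{t,\epsilon\sqrt t\}$ is increasing and concave, with $\phi(0)=0$. It is therefore subadditive, and
$$\phi(m)\le H\phi(u_x)+2\eta_x\le Hb(u_x)+2\eta_x.$$
The first term in (10) is at most $2H^2\phi(m)$, and we may take $\Lambda=\epsilon u_x\le b(u_x)$. Hence
$$J(\pi^\star)-J(\hat\pi)\lesssim H^3\big(b(u_x)+\sqrt L\,v_x\big)\qquad\text{for all }x\in\mathcal X.$$
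Since $R_1<1$, the minimizing threshold in its definition has $v_x<1$, and so it is at most $N^{2/H}$. Rounding it up gives the bound with $R_1$. ∎
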